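# Almost Sure Bounds for Weighted Multivariate Empirical Distribution Functions under Every Continuous Law and Every Norming

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Consider independent observations $X_1,X_2,\dots$ from a continuous distribution function (d.f.) $F$ on $\mathbb R^d$, and let $\hat F_n$ be the empirical d.f. of the first $n$ of them. For $0\le\nu\le\frac12$ put

$$\|V_{n,\nu}\|=\sup_{0<F(t)<1}\frac{n^\nu|\hat F_n(t)-F(t)|}{(F(t)(1-F(t)))^{1-\nu}}. \tag{1.1}$$

Given positive numbers $a_n$, our object is

$$\Lambda=\limsup_{n\to\infty}\,(na_n)^{1-\nu}\|V_{n,\nu}\|, \tag{1.2}$$

which is a.s. a constant in $[0,\infty]$ by the Hewitt–Savage law.

For $d=1$ the basic results are due to Csáki (1975), Shorack and Wellner (1978) and Mason (1981), and Mason (1982) treated $\nu=0$ in higher dimensions. Einmahl and Mason (1985) proved, for the uniform law on $(0,1)^d$, that $\Lambda=\infty$ if $\sum a_n(\log 1/a_n)^{d-1}$ diverges, and that $\Lambda=0$ if this series converges and $na_n\downarrow$. They noted that densities bounded away from $0$ and $\infty$ behave in the same way.

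Later work includes tail versions for the uniform law (Einmahl and Mason 1988) and the limit distribution (Einmahl 1996). Alexander (1987) and Giné and Koltchinskii (2006) allow general laws and Vapnik–Chervonenkis (VC) classes, but their rates mainly concern suprema from which the smallest sets have been removed. For sums in Banach spaces, U. Einmahl and Li (2008, Theorem 5) bound the upper limit in terms of series and expected norms, under monotonicity and growth conditions on the norming constants.

Here we remove both restrictions of the Einmahl–Mason theorem. For every continuous $F$ and every positive sequence $(a_n)$, we determine $\Lambda$ up to a factor depending only on $d$, in terms of the law of $F(X_1)$. This gives necessary and sufficient conditions for $\Lambda=0$ and for $\Lambda<\infty$. If $na_n\downarrow$, they reduce to a single series test; in general a second condition is needed. Part of the result extends to VC classes. For the uniform law with $d\ge2$ we also find the exact lower limit of $\|V_{n,\nu}\|$.

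## 2. Main Results

Write $\gamma=1-\nu$ and let

$$K(u)=\Pr(F(X_1)\le u)$$

be Kendall's d.f. Since $F$ is dominated by its first marginal, $K(u)\ge\min(u,1)$. For the uniform law, $K(u)=u\sum_{k<d}(\log 1/u)^k/k!$ on $(0,1]$.

The effect of a single extreme observation is measured by

$$\lambda=\inf\Big\{\theta^{-\gamma}:\ \theta>0,\ \sum_nK(\theta a_n^*)<\infty\Big\},\qquad a_n^*=\sup_{m\ge n}a_m, \tag{2.1}$$

where $K(\infty)=1$ and $\inf\emptyset=\infty$. To measure the joint effect of several observations, put

$$\ell(u)=\log\Big(e+\frac{K(u)}u\Big),\qquad \phi_n(u)=\frac{\ell(u)}{\log\big(1+\sqrt{\ell(u)/(nu)}\big)},$$

$$h_n=\sup\{u^{-\gamma}\phi_n(u):\ 0<u\le1,\ nK(u)\ge1\}. \tag{2.2}$$

When $\nu=\frac12$, replace $h_n$ by the larger of (2.2) and $(n\log\log n)^{1/2}$. Finally, with "med" denoting the smallest median, let

$$\eta=\limsup_{n\to\infty}a_n^\gamma h_n,\qquad \beta=\limsup_{n\to\infty}\,(na_n)^\gamma\operatorname{med}\|V_{n,\nu}\|.$$

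**Theorem 1.** *Let $F$ be a continuous d.f. on $\mathbb R^d$, let $0\le\nu\le\frac12$, and let $(a_n)$ be any sequence of positive numbers.*

(i) *For a constant $A$ depending only on $d$,*

$$A^{-1}\max(\lambda,\eta)\le\Lambda\le A\max(\lambda,\eta). \tag{2.3}$$

(ii) *If $\sum K(\theta a_n^*)<\infty$ for every $\theta>0$, then $\Lambda=\beta$.*

Thus $\Lambda=0$ if and only if the series in (2.1) converges for every $\theta$ and $\eta=0$. Likewise, $\Lambda<\infty$ if and only if it converges for some $\theta$ and $\eta<\infty$. Part (ii) is an analogue of the theorem of U. Einmahl and Li with no regularity of the norming. When $0<\lambda<\infty$ we obtain $\Lambda$ only up to the factor $A$.

In the next two corollaries $Q\ge1$ is a constant, with $Q=1$ if $\nu=\frac12$.

**Corollary 1.** *Let $F$ be continuous and $n^{1/Q}a_n\downarrow$. Then $\Lambda=\infty$ if $\sum K(a_n)=\infty$, and $\Lambda=0$ otherwise.*

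**Corollary 2.** *Let $F$ be continuous, with $K(su)\le Ms^QK(u)$ for some $M$ and all $s\ge1$, $u>0$. Let $(a_n)$ be arbitrary. If $\sum K(a_n^*)=\infty$, then $\Lambda=\infty$. If the series converges, then $\Lambda=0$ for $\nu<\frac12$, while for $\nu=\frac12$ we have $\Lambda=0$ if and only if $na_n\log\log n\to0$.*

*For the uniform law, convergence of the series always gives $\Lambda=0$, except when $d=1$ and $\nu=\frac12$. In that case it gives $\Lambda=\limsup(2na_n\log\log n)^{1/2}$.*

Corollary 2 contains the Einmahl–Mason theorem and settles all the sequences that it leaves open.

**Corollary 3.** *Let $F$ be continuous. If $\log(K(u)/u)/\log\log(1/u)\to\tau\in[0,\infty)$ as $u\downarrow0$, then*

$$\limsup_{n\to\infty}\frac{\log\|V_{n,\nu}\|}{\log\log n}=(1-\nu)(1+\tau)\quad\text{a.s.}$$

*If $\log K(u)/\log u\to\rho\in(0,1)$, then $\limsup\log\|V_{n,\nu}\|/\log n=(1-\nu)(\rho^{-1}-1)$ a.s.*

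The uniform law on the cube has $\tau=d-1$. The uniform law on the triangle $\{t\in(0,1)^2:t_1+t_2>1\}$ has $K(u)=2\sqrt u-u$, so there the growth is polynomial.

**Example.** The quantity $\eta$ cannot be omitted from (2.3), whatever the value of $\nu$. Take integers $n_0=0$, $n_1=3$ and $n_{r+1}>r^3e^{(r+1)^3}n_r$ for $r\ge1$. Let $f$ reflect each interval $[1/n_r,e^{r^3}/n_r]$ in its midpoint and fix all other points of $(0,1)$. Let $X_1=(\zeta,f(\zeta))$ with $\zeta$ uniform.

Then $F(X_1)=1/n_r$ if $\zeta$ lies in the $r$-th interval, and $F(X_1)=\zeta$ if it lies in none. Hence $K(1/n_r)=e^{r^3}/n_r$, and $K(u)=u$ for $1/(r^3n_r)\le u<1/n_r$. Put $a_n=1/(r^2n_r)$ for $n_{r-1}<n\le n_r$. Then $a_n\downarrow$ and $\lambda=0$. But $\phi_{n_r}(1/n_r)$ is of order $r^3/\log r$, so $\eta=\infty$ and $\Lambda=\infty$.

For the extension to sets, let the $X_i$ have law $P$ on an arbitrary measurable space, with empirical measure $P_n$. Let $\mathcal C$ be a countable class of measurable sets of VC dimension at most $\kappa$, where $\kappa\ge1$. Define $\|V_{n,\nu}\|$ as in (1.1), with $P_n(C)$ and $P(C)$, $C\in\mathcal C$, in place of $\hat F_n(t)$ and $F(t)$. The ratio is unchanged by complementation, so we assume $0<P(C)\le\frac12$ on $\mathcal C$. Put

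$$D(x)=\inf\{P(C):x\in C\in\mathcal C\}, \tag{2.4}$$

with $D(x)=1$ if no set contains $x$.

**Theorem 2.** *In this setting take $K(u)=P(D\le u)$, and suppose that $K(u)\ge u$ for $0<u<1$. For $0\le\nu\le\frac12$ and every positive sequence $(a_n)$,*

$$\max(\lambda,\beta)\le\Lambda\le A\max(\lambda,\eta),$$

*where $A$ depends only on $\kappa$. Theorem 1(ii) and Corollaries 1 and 3 remain valid.*

Here $K(u)/u$ is essentially Alexander's capacity function. For a countable dense family of half-spaces under the standard normal law on $\mathbb R^d$, for instance, Corollary 3 applies with $\tau=(d-1)/2$. We do not assert the lower bound in terms of $\eta$ for general classes; its proof uses the geometry of orthants.

Our last result is an almost sure counterpart of the limit theorem in Einmahl (1996).

**Theorem 3.** *Let $F$ be the uniform d.f. on $(0,1)^d$ and $0\le\nu\le\frac12$. If $d\ge2$, then*

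$$\liminf_{n\to\infty}\Big(\frac{(d-1)!\,\log\log n}{(\log n)^{d-1}}\Big)^{1-\nu}\|V_{n,\nu}\|=1\quad\text{a.s.} \tag{2.5}$$

*If $d\ge3$, then $\big(n\min_{i\le n}F(X_i)\big)^{1-\nu}\|V_{n,\nu}\|\to1$ a.s.*

## 3. Proofs

We treat Theorems 1 and 2 together. For Theorem 1, let $P$ be the law of $X_1$. Let $\mathcal C$ consist of those orthants $(-\infty,t]$, $t\in\mathbb Q^d$, and complements of such orthants, whose probability lies in $(0,\frac12]$. By right continuity, (1.1) is the supremum over $\mathcal C$. Choose $\kappa\ge d+1$, depending only on $d$, that bounds the VC dimension of $\mathcal C$.

If $x$ is in the support of $P$ and $F(x)<\frac12$, letting $t\downarrow x$ gives $D(x)\le F(x)$. Also $D(x)\ge\min(F(x),1-F_1(x_1),\dots,1-F_d(x_d))$, where the marginals $F_j$ are continuous. So in both settings

$$K(u)\le P(D\le u)\quad(u<\tfrac12),\qquad P(D\le u)\le\kappa K(u)\quad(u\ge0). \tag{3.1}$$

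The letter $c$ denotes constants depending only on $\kappa$. Put

$$N_n(C)=\sum_{i\le n}1_C(X_i),\qquad Z_n(C)=N_n(C)-nP(C),\qquad w(C)=(P(C)(1-P(C)))^\gamma,$$

$$T_n(u)=\sup\{|Z_n(C)|/w(C):C\in\mathcal C,\ P(C)>u\},\qquad T_n=T_n(0),$$

with $\sup\emptyset=0$. Then $\Lambda=\limsup a_n^\gamma T_n$ and $\frac12P(C)^\gamma\le w(C)\le P(C)^\gamma$. By considering sets that contain a given observation, we see that for $0<u<\frac12$

$$\min_{i\le n}D(X_i)\le u\quad\text{implies}\quad T_n\ge(1-nu)u^{-\gamma}. \tag{3.2}$$

We use the following published results.

**(A)** (Sauer 1972.) The class $\mathcal C$ has at most $(1+m)^\kappa$ traces on $m$ points.

**(B)** (Talagrand's inequality; Klein and Rio 2005, Theorems 1.1 and 1.2.) Let $Y=\sup_f|\sum_{i\le n}f(X_i)|$ over a countable class of centred functions with $|f|\le U$ and $n\operatorname{Var}f(X_1)\le\sigma^2$. Then for $t>0$

$$\Pr(|Y-EY|\ge t)\le2\exp\big(-t^2/(2\sigma^2+4U\,EY+3Ut)\big).$$

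**(C)** (Giné and Koltchinskii 2006, Theorem 3.1.) If the sets of a subclass of $\mathcal C$ have probability at most $u$ and their union has probability at most $q$, then over this subclass $E\sup|Z_n(C)|\le c(\sqrt{nul}+l)$, where $l=\log(e+q/u)$.

**(D)** (Reimer 2000.) In a finite product probability space, the probability that two events occur on disjoint sets of coordinates is at most the product of their probabilities.

**(E)** (Eicker 1979; Jaeschke 1979.) For $d=1$, $\|V_{n,1/2}\|/(2\log\log n)^{1/2}\to1$ in probability.

We also need two elementary estimates. If $I$ is a uniformly random subset containing a fraction $p$ of a finite set, and $S$ is a fixed subset, then for $z\ge1$

$$Ez^{|I\cap S|}\le\sum_jz^jE\binom{|I\cap S|}j\le(1+pz)^{|S|}. \tag{3.3}$$

Next, with $0<u\le1$, $\mu=nu$, $\ell=\ell(u)$ and $\phi=\phi_n(u)$,

$$\sqrt{\mu\ell}\le\phi\le2\sqrt{\mu\ell}+\min\{2\ell,\,4\log(e+nK(u))\},\qquad \phi\log(1+\phi/\mu)\le2\ell. \tag{3.4}$$

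Indeed, let $y=\sqrt{\ell/\mu}$. The bounds $y/(1+y)\le\log(1+y)\le y$ give the first and last inequalities, and also the middle one if $y\le1$. If $y>1$, use $\log(1+y)\ge\frac12\max(1,\log(1+1/\mu))$ and $\ell\le\log(e+nK(u))+\log(1+1/\mu)$. Since $\mu\ell\le2nK(u)$, it follows in particular that

$$\phi_n(u)\le9\quad\text{if }nK(u)\le1. \tag{3.5}$$

The proofs rest on four inequalities. The first is what allows irregular normings: its bound does not involve the probability of the union of the sets. The argument combines the disjoint-copies device of Janson and Ruciński (2004) with sample splitting as in Vapnik and Chervonenkis (1971).

**Inequality 1.** *Let $0<\delta\le1$ and $s\in\mathbb N$. There is $m_0=m_0(\delta,s,\kappa)$ with the following property. Let $\mathcal B\subset\mathcal C$ satisfy $nP(B)\le\mu$ for all $B\in\mathcal B$, and put $W=\max_{\mathcal B}N_n(B)$. If $m\ge m_0$ is an integer and $\Pr(W\ge m)\le\frac12$, then*

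$$\Pr(W\ge(1+\delta)m)\le c\,m^\kappa\mu^s.$$

*Proof.* By monotone convergence we may take $\mathcal B$ finite, so that (D) applies. Mark the indices $1,\dots,n$ independently of one another and of the sample, each with probability $\delta/16$. Call a set of $m$ indices a *cluster* if the corresponding observations lie in one member of $\mathcal B$.

Select a maximal family of disjoint clusters of unmarked indices, by a rule that does not look at the marked observations. Let $J$ be their number and $R$ their union. By (D) and induction, the probability that there are $j$ disjoint clusters is at most $2^{-j}$. Hence $\Pr(J\ge j)\le2^{-j}$.

For each trace $\{i\in R:X_i\in B\}$, choose as representative the first member of $\mathcal B$ that produces it. Let $\mathcal E$ be the event that some representative contains at least $s$ marked observations. Given the marks and the unmarked observations, the representatives are fixed and the marked observations are independent with law $P$. So by (A)

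$$\Pr(\mathcal E)\le E(1+mJ)^\kappa\mu^s\le c\,m^\kappa\mu^s. \tag{3.6}$$

Now fix a sample with $W\ge(1+\delta)m$. Fix $B\in\mathcal B$ and a set $I$ of $\lceil(1+\delta)m\rceil\le2m$ indices whose observations lie in $B$. Consider two conditions on the marks:

(a) at most $\delta m/2$ indices of $I$ are marked;

(b) every trace $\{i\in I:X_i\in B'\}$, $B'\in\mathcal B$, with at least $\delta m/2$ elements contains at least $s$ marked indices.

By Markov's inequality, (a) fails with probability at most $\frac14$. By (A), (b) fails with probability at most

$$(1+2m)^\kappa\Pr\big(\mathrm{Bin}(\lceil\delta m/2\rceil,\delta/16)<s\big),$$

which is at most $\frac14$ for $m\ge m_0$.

Suppose both conditions hold. Then $I$ has at least $m+\delta m/2$ unmarked indices, and by maximality fewer than $m$ of these lie outside $R$. Thus $|I\cap R|\ge\delta m/2$. The representative of the trace of $B$ on $R$ contains $X_i$ for all $i\in I\cap R$, so by (b) it contains $s$ marked observations. Therefore $\Pr(W\ge(1+\delta)m)\le2\Pr(\mathcal E)$, and (3.6) finishes the proof. Q.E.D.

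**Inequality 2.** *For $0<\delta\le1$ there is $L=L(\delta,\kappa)\ge1$ such that, if $a>0$, $u\ge La$ and $\Pr(T_n(u)>a^{-\gamma})\le\frac12$, then*

$$\Pr\Big(\max_{l\le n}T_l(u)>(1+\delta)a^{-\gamma}\Big)\le L(na)^2.$$

*Proof.* It suffices to prove this with $(1+\delta)^4$ in place of $1+\delta$. Put $x=a^{-\gamma}$, $\varepsilon=na$, $b=a\varepsilon^{-1/2}$ and $k(C)=xw(C)$. By enlarging $L$ we may assume that $\varepsilon$ is smaller than any given constant depending on $\delta$ and $\kappa$. Since $2\gamma\ge1$,

$$nP(C)/k(C)^2\le4\varepsilon\quad\text{when }P(C)\ge a. \tag{3.7}$$

For the large sets, apply (B) to $Y=T_n(\max(u,b))/x$, with $U=2\varepsilon^{1/4}$ and $\sigma^2=4\varepsilon$. If $EY>1+\delta$, the choice $t=EY-1\ge\delta EY/2$ gives

$$\tfrac12\le\Pr(Y\le1)\le2\exp\big(-\delta^2/(32\varepsilon+28U)\big),$$

which is false for small $\varepsilon$. Hence $EY\le1+\delta$, and

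$$\Pr(Y>1+2\delta)\le2\exp\big(-\delta^2/(8\varepsilon+11U)\big)\le\varepsilon^2. \tag{3.8}$$

The remaining sets have $u<P(C)\le b$, so $nP(C)\le\varepsilon^{1/2}\le1$ and $\frac12L^{1/2}\le k(C)\le\varepsilon^{-1/2}$. Divide them into $O(\delta^{-1}\log(1/\varepsilon))$ classes of the form $\{k/(1+\delta)<k(C)\le k\}$. Fix a nonempty class, let $W$ be its largest count, and put $m=\lceil k\rceil+2$.

If $T_n(u)\le x$, then $W\le k+1<m$. So $\Pr(W\ge m)\le\frac12$. For large $L$ we have $m_0\le m\le(1+\delta)k\le4\varepsilon^{-1/2}$. Inequality 1 with $s=\kappa+6$ gives $\Pr(W\ge(1+\delta)m)\le c\varepsilon^3$. Outside this event, $|Z_n(C)|\le(1+\delta)^3k(C)$ throughout the class. Summing over the classes and using (3.8), we get for small $\varepsilon$

$$\Pr(T_n(u)>(1+\delta)^3x)\le2\varepsilon^2. \tag{3.9}$$

Finally, stop at the first $l\le n$ with $T_l(u)>(1+\delta)^4x$, and take the first set $C$ responsible for this. By (3.7) and Chebyshev's inequality, $|Z_n(C)-Z_l(C)|\le\delta k(C)$ with conditional probability at least $1-4\varepsilon/\delta^2\ge\frac12$. In that case the event in (3.9) occurs. The required probability is therefore at most $4\varepsilon^2$. Q.E.D.

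The next proof uses slicing, as in Alexander (1987) and Giné and Koltchinskii (2006).

**Inequality 3.** *There are $c_1=c_1(\kappa)\ge1$ and $\varepsilon_0=\varepsilon_0(\nu)>0$ with the following property. Suppose that $n\ge3$, $0<a\le u$, $na\le\varepsilon_0$, and $\phi_n(z)\le(z/a)^\gamma$ for all $z\in[u,1]$. If $\nu=\frac12$, suppose also that $na\log\log n\le1$. Then*

$$\Pr(T_n(u)>c_1a^{-\gamma})\le\tfrac14.$$

*Proof.* We first show that for $0<z\le1$

$$E\sup_{P(C)\le z}|Z_n(C)|\le c\,\phi_n(z). \tag{3.10}$$

Write $\mu=nz$ and $\ell=\ell(z)$. If $\ell\le3\mu$, this follows from (C), (3.1) and (3.4).

Otherwise put $M=\lceil\ell/\mu\rceil$ and take $Mn$ observations. Let $W'$ be their largest count in a set of probability at most $z$, and let $S$ be the number of them with $D\le z$. By (C), $EW'\le c\ell$. By (3.1), $ES\le2\kappa\ell e^\ell$, so $E\log(1+S)\le c\ell$.

Select $n$ of these observations at random. They form a sample from $P$; let $W$ be its largest count in such a set. Given all $Mn$ observations, (A) and (3.3) bound the expectation of $M^W$ by $(1+S)^\kappa2^{W'}$. Jensen's inequality gives $EW\le c\ell/\log M\le c\phi_n(z)$, because $M\ge1+\sqrt{\ell/\mu}$. Since $|Z_n(C)|\le W+\mu$ and $\mu\le\phi_n(z)$, (3.10) follows.

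We may assume $u<\frac12$. Put $\varepsilon=na$, $u_j=2^ju$ and $k_j=(u_j/a)^\gamma\ge2^{j/2}$ for $1\le j\le J$, where $J$ is the first index with $u_J\ge\frac12$. By (3.10) and (B), for a sufficiently large $c'=c'(\kappa)$,

$$\Pr\Big(\sup_{P(C)\le u_j}|Z_n(C)|>c'k_j\Big)\le2e^{-4k_j}+2e^{-4k_j^2/(nu_j)}\le2e^{-4\cdot2^{j/2}}+2e^{-4\cdot2^{j(2\gamma-1)}/\varepsilon}.$$

The first terms sum to less than $\frac18$. If $\gamma>\frac12$, so do the second terms when $\varepsilon$ is small. If $\gamma=\frac12$, then $J\le\log_2(n/\varepsilon)\le4e^{1/\varepsilon}$, and the second terms sum to at most $8e^{-3/\varepsilon}$. As $w(C)\ge u_j^\gamma/4$ for $u_j/2<P(C)\le u_j$, we can take $c_1=4c'$. Q.E.D.

The last inequality shows that a continuous $F$ always provides enough nearly disjoint orthants, a property akin to Alexander's fullness assumption. We then apply the second-moment method of detection theory; see, for example, Addario-Berry et al. (2010).

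**Inequality 4.** *In the setting of Theorem 1 there is $c_2=c_2(d)$ such that, if $n\ge8(d+2)$, $0<u\le1$ and $nK(u)\ge1$, then*

$$\Pr\big(T_n\ge u^{-\gamma}\phi_n(u)/c_2\big)\ge\tfrac1{30}.$$

*Proof.* Put $u_0=1/(8(d+2))$. For $u>u_0$, (3.4) gives $u^{-\gamma}\phi_n(u)\le c\sqrt n\le cu_0^{-\gamma}\phi_n(u_0)$, with a larger $c$ in the last step. Since $nK(u_0)\ge1$, we may assume $u\le u_0$. Write $\phi=\phi_n(u)$, $\mu=nu$ and $g=K(u)/u\ge1$.

Suppose first that $\phi<2d$. Put $u'=\min(u,1/(2n))$, so that $nK(u')\ge\frac12$. By (3.1) and (3.2), with probability at least $1-e^{-1/2}$ we have $T_n\ge\frac12u^{-\gamma}\ge u^{-\gamma}\phi/(4d)$. From now on assume $\phi\ge2d$.

Let $H=\lceil(g/2)^{1/d}\rceil$. We construct orthants $C_1,\dots,C_H$ such that

$$P(C_i)\le(d+2)u,\qquad P(B_i)=u,\quad\text{where }B_i=C_i\setminus(C_1\cup\dots\cup C_{i-1}). \tag{3.11}$$

Let $C_1$ be any orthant of probability $u$. Suppose that $C_1,\dots,C_i$ have been chosen, with $i<H$, so that $2i^d<g$. Their union $G$ has probability $iu$. By continuity, each coordinate axis can be cut into $i$ intervals so that each resulting slab meets $G$ in probability $u$.

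These cuts produce $i^d$ cells. The set $\{F\le u\}\setminus G$ has probability at least $(g-i)u>i^du$, so some cell meets it in probability greater than $u$. In that cell choose $x$ with $F(x)\le u$, and then $t\ge x$ so large that $P((-\infty,t]\setminus G)>u$. The set $(-\infty,t]\setminus(-\infty,x]$ is covered by the $d$ slabs through the cell. Hence $P((-\infty,t]\cap G)\le(d+1)u$. Decrease $t_1$ until $P((-\infty,t]\setminus G)=u$, and take $C_{i+1}=(-\infty,t]$. This proves (3.11).

Put $m=\lfloor\phi/(2d)\rfloor\ge\phi/(4d)$. By (3.4),

$$(1+m/\mu)^m\le(e+g)^{1/d}\le8H. \tag{3.12}$$

Also $m\le n$, since otherwise the left side would be at least $(1+1/u)^2>e+g$.

Now modify the sample. Choose $i\le H$ and an $m$-subset $I$ of $\{1,\dots,n\}$ uniformly at random, and replace $X_l$, $l\in I$, by independent draws from $P(\cdot\mid B_i)$. The modified sample has a density $\mathcal L$ with respect to $P^n$, namely the average over $(i,I)$ of $\prod_{l\in I}u^{-1}1_{B_i}(X_l)$.

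The product of the terms for $(i,I)$ and $(i',I')$ has expectation at most $1$ if $i\ne i'$, and expectation $u^{-|I\cap I'|}$ if $i=i'$. By (3.3) and (3.12),

$$E\mathcal L^2\le1+H^{-1}(1+m/\mu)^m\le9.$$

Let $\mathcal E=\{\max_{j\le H}|Z_n(C_j)|\ge m/4\}$ and $p=\Pr(\mathcal E)$. By Markov's inequality, the probability that more than $m/2$ of the replaced observations lay in $C_i$ is at most $2(d+2)u\le\frac14$. If this does not happen, $Z_n(C_i)$ increases by at least $m/2$, so the original or the modified sample lies in $\mathcal E$. By the Cauchy–Schwarz inequality,

$$\tfrac34\le p+E(\mathcal L1_{\mathcal E})\le p+3\sqrt p\le4\sqrt p.$$

Thus $p>\frac1{30}$. On $\mathcal E$ we have $T_n\ge m/(4(d+2)u^\gamma)$, which completes the proof. Q.E.D.

**Proof of Theorems 1 and 2.** *Lower bounds.* Since $\Lambda$ is constant, Fatou's lemma along a subsequence shows that

$$\liminf_n\Pr(T_n\ge x_n)>0\quad\text{implies}\quad\Lambda\ge\limsup_n a_n^\gamma x_n. \tag{3.13}$$

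In particular $\Lambda\ge\beta$. In the setting of Theorem 1, Inequality 4 and (3.13) show that $\Lambda$ is at least $c_2^{-1}$ times the upper limit of $a_n^\gamma$ multiplied by the supremum in (2.2). For $\nu=\frac12$, note that (1.1) dominates the same statistic for the first coordinate, so (E) gives $\Lambda\ge\limsup(2na_n\log\log n)^{1/2}$. Hence $\Lambda\ge\eta/A$ in that setting.

We next prove $\Lambda\ge\lambda$. For $0<\theta<\frac12$, the event $\min_{i\le n}D(X_i)\le\theta/n$ has probability at least $1-e^{-\theta}$. So (3.2) and (3.13) give

$$\Lambda\ge(1-\theta)\theta^{-\gamma}\limsup(na_n)^\gamma.$$

Letting $\theta\downarrow0$, we find that $\Lambda=\infty$ unless $na_n\to0$.

Suppose then that $na_n\to0$, and let $\theta>0$ satisfy $\sum K(\theta a_i^*)=\infty$. By (3.1) and the Borel–Cantelli lemma, a.s. $D(X_i)\le\theta a_i^*$ infinitely often. For each such $i$ choose $n\ge i$ with $a_n=a_i^*$. Then (3.2) gives $a_n^\gamma T_n\ge(1-\theta na_n)\theta^{-\gamma}$ when $i$ is large. Therefore $\Lambda\ge\theta^{-\gamma}$, and so $\Lambda\ge\lambda$.

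*Upper bounds.* We may assume $\lambda<\infty$. Fix $\theta$ with $\sum K(\theta a_n^*)<\infty$. Then $\sum a_n^*<\infty$, $na_n^*\to0$ and $P(D=0)=0$. By (3.1) and the Borel–Cantelli lemma, a.s. $\min_{i\le n}D(X_i)>\theta a_n$ for all large $n$. The sets with $P(C)\le\theta a_n$ then contain no observation, and contribute at most $2\theta^{1-\gamma}na_n$ to $a_n^\gamma T_n$. Hence

$$a_n^\gamma\big(T_n-T_n(\theta a_n)\big)\to0\quad\text{a.s.} \tag{3.14}$$

Suppose $\beta<\infty$. Fix $0<\delta\le1$, take $L$ from Inequality 2, and let $y>\max(\beta,L\theta^{-\gamma})$. Choose $n_0$ such that $\operatorname{med}T_n\le ya_n^{-\gamma}$ for $n\ge n_0$. For $i\in\mathbb Z$ put $\alpha_i=(1+\delta)^{-i}$ and

$$I_i=\{n\ge n_0:\ \alpha_i\le y^{-1/\gamma}a_n<\alpha_{i-1}\}.$$

These sets are finite. For nonempty $I_i$ let $m_i=\max I_i$. Every $n\in I_i$ satisfies $\operatorname{med}T_n\le\alpha_i^{-\gamma}$ and $L\alpha_i\le\theta a_n$.

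Apply Inequality 2 with sample size $m_i$, $a=\alpha_i$ and $u=L\alpha_i$. Outside an event of probability at most $L(m_i\alpha_i)^2$,

$$T_n(\theta a_n)\le(1+\delta)\alpha_i^{-\gamma}\le(1+\delta)^2ya_n^{-\gamma}\quad\text{for all }n\in I_i.$$

If $m_i\ge n$, then $\alpha_i\le y^{-1/\gamma}a_n^*$. Consequently

$$\sum_im_i\alpha_i=\sum_n\sum_{i:\,m_i\ge n}\alpha_i\le\frac{1+\delta}\delta\,y^{-1/\gamma}\sum_na_n^*<\infty.$$

The Borel–Cantelli lemma and (3.14) give $\Lambda\le(1+\delta)^2y$. Optimizing over $y$ and $\theta$, we obtain

$$\Lambda\le(1+\delta)^2\max(\beta,L\lambda), \tag{3.15}$$

which is trivially true if $\beta=\infty$. When $\lambda=0$, letting $\delta\downarrow0$ gives $\Lambda=\beta$.

It remains to bound $\beta$ when $\eta<\infty$. Let $y>\max(\eta,9\theta^{-\gamma})$, and put $a=y^{-1/\gamma}a_n$ and $u=\theta a_n$, so that $(u/a)^\gamma>9$. For large $n$ and $z\in[u,1]$ we have $\phi_n(z)\le(z/a)^\gamma$. This follows from the definition of $\eta$ if $nK(z)\ge1$, and from (3.5) otherwise. Moreover $na\to0$, and if $\nu=\frac12$ then $na\log\log n\le1$ for large $n$.

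Inequality 3 and (3.14) therefore give $\beta\le c_1y$. Hence $\beta\le c_1\max(\eta,9\lambda)$, and (3.15) with $\delta=1$ yields $\Lambda\le A\max(\lambda,\eta)$. The proofs of Corollaries 1 and 3 below use only $\lambda\le\Lambda\le A\max(\lambda,\eta)$, so they also cover Theorem 2. Q.E.D.

**Proof of Corollaries 1 and 2.** In both cases the convergence of $\sum K(\theta a_n^*)$ does not depend on $\theta$. For Corollary 2 this is immediate. For Corollary 1 it follows from $a_n^*=a_n$ and $a_{kn}\le k^{-1/Q}a_n$. Thus divergence gives $\Lambda=\lambda=\infty$.

Assume convergence. Then $\lambda=0$, $\varepsilon_n=na_n\to0$, and $nK(\theta a_n)\to0$ for each $\theta$. Also, for some $M'$,

$$nK(sa_n)\le M's^Q\qquad(s\ge1,\ n\ge1). \tag{3.16}$$

This is clear in Corollary 2. In Corollary 1 it is trivial if $n\le s^Q$. Otherwise $n'=\lfloor n/s^Q\rfloor$ satisfies $sa_n\le a_{n'}$, whence $nK(sa_n)\le2s^Qn'K(a_{n'})$.

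Write $u=sa_n$ in (2.2). The constraint $nK(u)\ge1$ forces $s\ge s_n$, where $s_n\to\infty$. By (3.4) and (3.16),

$$a_n^\gamma u^{-\gamma}\phi_n(u)\le2s^{1/2-\gamma}\big(\varepsilon_n\log(e+M's^{Q-1}/\varepsilon_n)\big)^{1/2}+4s^{-\gamma}\log(e+M's^Q).$$

This tends to zero uniformly in $s\ge s_n$, because either $\gamma>\frac12$ or $Q=1$. So $\eta=0$ for $\nu<\frac12$, and $\eta=\limsup(na_n\log\log n)^{1/2}$ for $\nu=\frac12$.

If $na_n\downarrow$, then $na_n\log n\le\sum_ka_k<\infty$, and Corollary 1 follows. The first part of Corollary 2 follows from (2.3). For the uniform law $K(u)/u$ is non-increasing, so we can take $M=Q=1$. If $d\ge2$, then $nK(a_n)\to0$ implies $na_n\log n\to0$. If $d=1$ and $\nu=\frac12$, use Theorem 1(ii) and (E). Q.E.D.

**Proof of Corollary 3.** Use Corollary 1 with $a_n=n^{-1}(\log n)^{-b}$ for large $n$, taking $b$ on either side of $1+\tau$. For the second statement use $a_n=n^{-b}$, with $b>1$ on either side of $1/\rho$. Q.E.D.

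**Proof of Theorem 3.** Here $D(x)=\min(F(x),1-x_1,\dots,1-x_d)$. Its d.f. $K_0$ is continuous, and $K_0(u)\sim u(\log1/u)^{d-1}/(d-1)!$ as $u\downarrow0$. Put $\xi_n=\min_{i\le n}D(X_i)$. The minimum $U_{1:n}$ of $n$ independent uniform variables satisfies $\limsup nU_{1:n}/\log\log n=1$ a.s. (Kiefer 1972). Applied to the variables $K_0(D(X_i))$, this gives

$$\limsup_{n\to\infty}\frac{n\xi_n(\log n)^{d-1}}{\log\log n}=(d-1)!\quad\text{a.s.} \tag{3.17}$$

By (3.2), $\xi_n^\gamma T_n\ge1-o(1)$ a.s., which proves "$\ge$" in (2.5).

Let $N=2^r$, $a=(\log r)^2/(Nr^{d-1})$ and $u=a(\log r)^3$. For $N/2<n\le N$, (3.17) gives $\xi_n=o(a)$ a.s. For $z\in[u,1]$ we have $\ell(z)\le c\log r$, so (3.4) yields $\phi_N(z)\le(z/a)^{1/2}$ for large $r$. Thus Inequality 3 applies with sample size $N$. Inequality 2, with $c_1^{-1/\gamma}a$ in place of $a$ and $\delta=1$, then gives

$$\Pr\Big(\max_{n\le N}T_n(u)>2c_1a^{-\gamma}\Big)\le L(Na)^2.$$

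This is summable in $r$. Hence the sets with $P(C)>u$ contribute $o(\xi_n^{-\gamma})$ to $T_n$ a.s. So do the sets with $P(C)\le u$ that contain no observation, since their contribution is at most $2Nu\,a^{-\gamma}$ and $Nu\to0$. A set with $P(C)\le u$ containing exactly one observation contributes at most $((1-u)\xi_n)^{-\gamma}$.

Let $\mathcal E_r$ be the event that two of $X_1,\dots,X_N$ lie in one orthant of probability at most $u$, or that one of them has a coordinate at least $1-u$. Off $\mathcal E_r$, no member of $\mathcal C$ with $P(C)\le u$ contains two of these observations. The maximum of two independent uniform variables is distributed as the square root of one, so

$$\Pr(\mathcal E_r)\le N^2K(u^2)+dNu\le c(\log r)^{10}r^{-(d-1)}.$$

If $d\ge3$, these probabilities are summable. Hence a.s. $\xi_n^\gamma T_n\to1$, and $\xi_n=\min_{i\le n}F(X_i)$ for large $n$. This is the second assertion.

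For $d\ge2$, fix $\delta>0$ and put $r_k=\lceil k^{1+\delta}\rceil$ and $N_k=2^{r_k}$. Then $\sum\Pr(\mathcal E_{r_k})<\infty$, so $\xi_{N_k}^\gamma T_{N_k}\to1$ a.s. The events

$$\{K_0(D(X_i))>N_k^{-1}\log k\ \text{ for all }N_{k-1}<i\le N_k\}$$

are independent, and have probability at least $1/(2k)$ for large $k$. The probability that the same inequality fails for some $i\le N_{k-1}$ is at most $N_{k-1}N_k^{-1}\log k$, which is summable. Thus a.s., for infinitely many $k$,

$$N_kK_0(\xi_{N_k})>\log k\sim(1+\delta)^{-1}\log\log N_k.$$

The lower limit in (2.5) is therefore at most $(1+\delta)^\gamma$, and $\delta$ is arbitrary. Q.E.D.
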